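# Equivalence of SQL Queries under a Polynomial Chase: Decidable If Every Chase Order Is Polynomial, Undecidable If Only Some Order Is

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equivalence of SQL queries with duplicates on finite databases that satisfy a set Σ of embedded dependencies. Under set semantics, any terminating chase decides equivalence of conjunctive queries. Under bag-set and bag semantics, we show that decidability depends on whether all chase sequences are short or only some.

Suppose that *every* chase sequence, from every instance, has subexponential length. We give a necessary and sufficient test for equivalence. It decides equivalence of queries built from equality selection, projection, product, `UNION ALL` and `DISTINCT`. For unions of conjunctive queries and a fixed Σ with a polynomial bound, the test is in NP. It also yields a complete algorithm for conjunctive rewritings that use bag-valued views.

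In contrast, we construct a fixed set of tuple-generating dependencies and one key for which *some* chase order terminates in polynomial time on every instance. Set equivalence and dependency implication under this set are in NP, but bag-set equivalence of conjunctive queries is undecidable.

## 1 Introduction

A query optimizer may replace one query by another only if the two are equivalent. For conjunctive queries (*CQ queries*) under set semantics, equivalence is decided by containment mappings [3]. Integrity constraints are handled by first chasing the queries [1], and the Chase and Backchase algorithm (*C&B*) builds on this to find all minimal reformulations [11]. The order of chase steps plays no role in these results, since any terminating sequence will do.

SQL keeps duplicates, however. Without constraints this makes equivalence simpler: two CQ queries return the same bags exactly when they are isomorphic, once repeated atoms over set-valued relations are removed [4]. It is natural to expect that a terminating chase also suffices when duplicates and constraints occur together.

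Chirkova and Genesereth [6] pursued this goal for arbitrary embedded dependencies. Their test applies only those chase steps that preserve multiplicities, and compares the results up to isomorphism. The test is sufficient for equivalence, but it is not necessary, even for two inclusion dependencies (Example 4.1). Their question therefore remains. Does a well-behaved chase make equivalence with duplicates decidable, and by what test?

**Our contributions.** Throughout, databases are finite, and Σ is a finite set of tuple-generating and equality-generating dependencies (*tgds* and *egds*).

- We characterize equivalence when every chase sequence from every instance has subexponential length (Theorem 5.1). Two CQ queries are then equivalent if and only if each maps into the chase of the other so that the two sets of variables determine each other. The hypothesis holds for weakly acyclic sets [12], and for c-stratified, safe and inductively restricted sets [18].
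- Under the same hypothesis, we decide equivalence for the positive bag algebra with duplicate elimination (Corollary 5.2). We also decide whether a CQ query has a conjunctive rewriting using bag-valued views (Theorem 5.2).
- We show that the existence of short chase sequences does not suffice (Theorem 6.1). For one fixed set of tgds and a single key, a terminating chase sequence can be computed in polynomial time from every instance, and yet bag-set equivalence of CQ queries is undecidable. Thus, in general, no amount of set-semantics reasoning about implication and containment can decide bag equivalence.

The positive results rest on one new fact: an equality of counts that the test does not explain forces exponentially long chase sequences (Theorem 4.1). We do not settle the case where all chase sequences terminate but have no subexponential bound.

## 2 Preliminaries

### 2.1 Instances and Queries

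A *term* is a variable or a constant. An *instance* $J$ is a finite set of relational atoms, and $\mathrm{dom}(J)$ is its set of terms. A *database* is an instance without variables. A *homomorphism* fixes constants and maps atoms to atoms. A subinstance $J'\subseteq J$ is a *retract* of $J$ if some homomorphism $J\to J'$ is the identity on $\mathrm{dom}(J')$.

We use the combined semantics of [7]. A *block* $Q$ consists of a nonempty instance $\varphi$ (the body), a tuple $\bar x$ of terms of $\varphi$ (the head), and a set $V$ of *counted* variables of $\varphi$ that includes the head variables. A *solution* of $Q$ in $J$ is the restriction to $V$ of a homomorphism $\varphi\to J$. The *multiplicity* of a tuple $\bar d$ in $Q(J)$ is the number of solutions that send $\bar x$ to $\bar d$.

If all variables are counted, then $Q$ is a CQ query under *bag-set semantics*. If only head variables are counted, it is a CQ query under *set semantics*. A *union* is a finite list of blocks of equal arity. Their multiplicities are added, as in `UNION ALL`.

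### 2.2 Dependencies and Chase

A tgd has the form $\phi(\bar u,\bar v)\to\exists\bar w\,\psi(\bar u,\bar w)$, and an egd has the form $\phi(\bar u)\to u_1=u_2$. A *trigger* in $J$ is a dependency of Σ together with a homomorphism from its left-hand side to $J$. The trigger is *satisfied* if the right-hand side holds in $J$ under that homomorphism. Homomorphisms map satisfied triggers to satisfied triggers. A *model* is an instance in which all triggers are satisfied.

Two queries are *Σ-equivalent* if they give the same multiplicities on all databases that are models. They then do so on all models, since variables can be renamed to fresh constants.

A *chase step* fires an unsatisfied trigger. For a tgd, it adds the right-hand side with fresh variables for $\bar w$. For an egd, it identifies the two terms, and it *fails* if they are distinct constants. A sequence *terminates* if it fails or reaches a model. We use one standard property of steps [12].

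> **(U)** If $f:J\to K$ maps a trigger to a satisfied trigger, then firing that trigger in $J$ does not fail, and $f$ factors through the homomorphism induced by the step.

So if a sequence from $J$ reaches a model $M$, with induced homomorphism $e:J\to M$, then every homomorphism from $J$ to a model factors through $e$. When $J$ is the body of $Q$, we call $(M,e)$ a *universal plan* of $Q$. If the sequence fails, then $Q$ is empty on all models.

### 2.3 Bag-Valued Relations

Under *bag semantics*, a stored relation $R$ may hold duplicates unless it is declared set valued. Dependencies refer to the underlying sets. As in [6], we represent duplicates by tuple IDs. For each such $R$, add a predicate $R^{id}$ and the tgd
$$R(\bar u)\to\exists i\ R^{id}(\bar u,i).$$
Each query atom $R(\bar u)$ whose duplicates count receives a companion $R^{id}(\bar u,i)$, where $i$ is a new counted variable. The number of IDs of a tuple of $R$ plays the role of its multiplicity. This reduces bag equivalence to Σ-equivalence of blocks.

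## 3 Problem Statement

The problem is to decide whether two given queries are Σ-equivalent. We compare two assumptions on Σ.

**Definition 3.1 (Uniform bounds).** Σ is *uniformly subexponential* if there is a function $g(n)=2^{o(n)}$ such that every chase sequence from every instance with at most $n$ atoms has length at most $g(n)$. It is *uniformly polynomial* if $g$ can be taken to be a polynomial.

**Definition 3.2 (Polynomial strategy).** Σ has a *polynomial strategy* if some polynomial-time algorithm computes a terminating chase sequence from any given instance.

The tgds of Section 2.3 preserve both uniform bounds. Deleting their steps from a sequence leaves a Σ-sequence, and they fire at most once for each atom that is present initially or created by a Σ-step. Our positive results therefore cover bag semantics as well as bag-set semantics.

## 4 Closures in the Universal Plan

### 4.1 Motivating Example

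**Example 4.1.** Let Σ consist of $A(x)\to\exists y\,R(x,y)$ and $R(x,y)\to B(x)$. Consider, under bag-set semantics,
$$Q_1(x)\ \text{:-}\ A(x),\qquad\qquad Q_2(x)\ \text{:-}\ A(x),B(x).$$
The queries are Σ-equivalent, because Σ implies $A\subseteq B$. The only chase step applicable to either query adds $R(x,y)$. This step doubles the answer on the model $\{A(1),B(1),R(1,2),R(1,3)\}$.

The multiplicity-preserving chase therefore leaves both queries unchanged, and they are not isomorphic. This refutes the only-if direction of Theorem 6.2 of [6]. Declaring all relations set valued does the same for Theorem 6.1 of [6]. □

The example suggests running the whole chase, and asking afterwards which terms are determined by the counted variables.

### 4.2 Closed Sets of Terms

**Definition 4.1 (Closure).** Let $M$ be a model and let $A\subseteq\mathrm{dom}(M)$. The *closure* $\mathrm{cl}_M(A)$ is the set of terms $z$ of $M$ such that any two homomorphisms from $M$ to a common model that agree on $A$ also agree on $z$. The set $A$ is *closed* if $\mathrm{cl}_M(A)=A$.

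The operator $\mathrm{cl}_M$ is extensive, monotone and idempotent. Every closed set contains the constants of $M$.

**Proposition 4.1.** *Suppose that all chase sequences terminate. Let $M'$ be a copy of $M$ under a renaming $z\mapsto z'$ that fixes $A$ and the constants, and replaces the other variables by fresh ones. Let $e$ be induced by a terminating chase of $M\cup M'$. Then $z\in\mathrm{cl}_M(A)$ if and only if $e(z)=e(z')$.*

*Proof.* The chase does not fail, since $M\cup M'$ maps to $M$. Two homomorphisms that agree on $A$ form one homomorphism from $M\cup M'$, and this factors through $e$. Conversely, $z\mapsto e(z)$ and $z\mapsto e(z')$ are two homomorphisms into a model that agree on $A$. □

### 4.3 Equivalent Queries Agree on Closed Sets

A closed set need not carry a model, because it may lack witnesses for tgds. The definition of equivalence thus says nothing about it directly.

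**Theorem 4.1.** *Let Σ be uniformly subexponential, and let $Q$ and $Q'$ be Σ-equivalent unions. Let $A$ be a closed set in a model $M$, and let $\bar d$ be a tuple over $A$. Then $Q$ and $Q'$ have the same number of solutions in $M$ that have head $\bar d$ and take all their values in $A$.*

The proof is in Appendix A, and the idea is as follows. We glue $N$ copies of $M$ along $A$ and complete each nonempty set of copies to a model. If the queries disagree on $A$, inclusion–exclusion shows that each of the $2^N$ sets of copies contributes a solution of its own. The main work is to show that all these completions fit inside the result of a single chase sequence, which must then be exponentially long.

## 5 Σ-Equivalence Tests and Reformulation

### 5.1 The Equivalence Test

**Definition 5.1 (Closure mapping).** Let $Q=(\varphi,\bar x,V)$ be a block with universal plan $(M,e)$, and let $Q'=(\varphi',\bar x',V')$ be a block. We write $Q\preceq Q'$ if there is a homomorphism $h:\varphi'\to M$ such that
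$$h(\bar x')=e(\bar x)\qquad\text{and}\qquad \mathrm{cl}_M(h(V'))=\mathrm{cl}_M(e(V)).$$

Without the second condition, this is the classical test for set containment.

**Proposition 5.1.** *If $Q\preceq Q'$, then $Q(D)$ is a subbag of $Q'(D)$ for every model $D$.*

*Proof.* The solutions of $Q$ in $D$ are the maps $(f\circ e)|_V$, where $f:M\to D$ is a homomorphism. Two such homomorphisms agree on $e(V)$ if and only if they agree on $h(V')$. Hence $(f\circ e)|_V\mapsto(f\circ h)|_{V'}$ is a well-defined injection into the solutions of $Q'$. It preserves heads. □

**Theorem 5.1.** *Let Σ be uniformly subexponential. Let $Q_1,\dots,Q_m$ and $Q'_1,\dots,Q'_{m'}$ be two unions, from which the blocks with a failing chase have been removed. The unions are Σ-equivalent if and only if $m=m'$ and, after reordering, $Q_i\preceq Q'_i$ and $Q'_i\preceq Q_i$ for all $i$. Any choice of universal plans may be used.*

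*Proof.* **If.** This follows from Proposition 5.1.

**Only-If.** Fix a model $M$, a closed set $A$ and a tuple $\bar d$ over $A$. Classify the solutions with head $\bar d$ and values in $A$ by the closure of their set of values. This closure is a closed subset of $A$ that contains $\bar d$. By Theorem 4.1 and induction on $|A|$, the two unions have equally many such solutions whose closure is exactly $A$.

Now let $(M,e)$ be the universal plan of a block $Q_i=(\varphi,\bar x,V)$. Take $A=\mathrm{cl}_M(e(V))$ and $\bar d=e(\bar x)$. The solution $e|_V$ has closure $A$, so some $Q'_j$ has a solution with head $\bar d$ and closure $A$. This says that $Q_i\preceq Q'_j$. The same holds with the unions exchanged. In particular, the theorem holds for two single blocks.

In general, choose among the blocks of both unions one that is maximal under bag containment on models, say $Q_i$. Take $j$ with $Q_i\preceq Q'_j$. By Proposition 5.1 and maximality, $Q_i$ and $Q'_j$ are Σ-equivalent, so the single-block case gives $Q'_j\preceq Q_i$. Remove both blocks and continue by induction. □

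**Example 5.1.** Let Σ consist of
$$\mathit{Mgr}(x)\to\exists d\ \mathit{Runs}(x,d)\wedge\mathit{Dept}(d),\qquad \mathit{Dept}(d)\to\exists x\ \mathit{Runs}(x,d)\wedge\mathit{Mgr}(x),$$
together with a key on each column of $\mathit{Runs}$. This set is not weakly acyclic. It is uniformly polynomial, because only input atoms can fire a tgd.

The queries that count managers and departments both have the universal plan $\{\mathit{Mgr}(x),\mathit{Runs}(x,d),\mathit{Dept}(d)\}$. In it, $\{x\}$ and $\{d\}$ have the same closure, so the queries are Σ-equivalent. Without the keys the closures differ, and so do the queries. □

**Corollary 5.1.** *For each fixed uniformly polynomial Σ, Σ-equivalence of unions of blocks is in NP.*

*Proof.* Compute the universal plans, guess the pairing and the homomorphisms, and compute the closures by Proposition 4.1. □

### 5.2 Nested and Aggregate Queries

**Corollary 5.2.** *One algorithm decides Σ-equivalence for all uniformly subexponential Σ and all queries built from equality selection, duplicate-preserving projection, product, `UNION ALL` and `DISTINCT`. The same holds when both queries end with grouping and `COUNT(*)`. The algorithm does not need the bound $g$.*

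*Proof.* By induction, the multiplicity function of such a query is a computable integer combination of blocks. Selection, projection and product take blocks to blocks or to the empty query, and are linear in each argument. `UNION ALL` is addition.

The result of `DISTINCT` is a union of CQ queries under set semantics. By inclusion–exclusion, its indicator function is an integer combination of intersections of these CQ queries. Each intersection is a block or is empty.

Move the negative terms to the other side and apply Theorem 5.1. Finally, `COUNT(*)` reports the multiplicities of the projection onto the grouping columns. □

### 5.3 Sound and Complete Rewriting Using Views

A *view* is a block whose head consists of distinct variables. Its answer is stored as a bag. A *rewriting* is a CQ query over the views, evaluated under bag semantics, so repeated atoms matter. Stored relations are special cases of views.

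**Theorem 5.2.** *Let Σ be uniformly subexponential, let $Q$ be a block with universal plan $(M,e)$, and let a finite set of views be given. One can compute a finite set of rewritings, each Σ-equivalent to $Q$, with the following property. Every Σ-equivalent rewriting becomes a member of this set when suitable terms of $M$ are substituted for its variables and some repeated atoms are deleted.*

In particular, one can decide whether an equivalent rewriting exists, and find one with the fewest atoms. The proof is in Appendix B.

## 6 Undecidability under a Polynomial Strategy

We now show that "every chase sequence" cannot be weakened to "some chase sequence".

**Theorem 6.1.** *There is a fixed finite set $\Sigma_0$, consisting of constant-free tgds and one key on a binary relation, such that:*

1. *$\Sigma_0$ has a polynomial strategy. Hence set containment of CQ queries under $\Sigma_0$, and implication of a given tgd or egd by $\Sigma_0$, are in NP.*
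2. *$\Sigma_0$-equivalence of constant-free CQ queries under bag-set semantics is undecidable.*

Part 2 applies equally to `COUNT(*)` queries, and to bag semantics with the relations declared set valued.

### 6.1 The Dependencies

Let Γ be any finite set of constant-free tgds whose schema has a 0-ary predicate $\mathit{Goal}$. We assume nothing about the chase with Γ. Let $B$ be a constant-free instance without $\mathit{Goal}$. We say that $B$ *forces the goal* if every finite model of Γ that receives a homomorphism from $B$ contains $\mathit{Goal}$.

The schema of $\Sigma_\Gamma$ has unary predicates $X,Y,P$, binary predicates $\le$ and $C$, and ternary predicates $F$ and $H$. It has every predicate of Γ other than $\mathit{Goal}$. For every predicate $R$ of Γ, it also has a predicate $R^*$ with two additional leading arguments. We write $G$ for the binary predicate $\mathit{Goal}^*$.

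The symbol $\le$ names an ordinary stored relation. We abbreviate $\bigwedge_i u_i\le u_i$ by $\bar u\le\bar u$, and $\bigwedge_i u_i\le p$ by $\bar u\le p$. The conjunction $\phi^*(x,x',\dots)$ is $\phi$ with each $R(\dots)$ replaced by $R^*(x,x',\dots)$. In (1) and (5) below, $R$ ranges over the predicates of Γ other than $\mathit{Goal}$, and in (6) over all of them. There is one rule (9) for each tgd $\phi(\bar u,\bar v)\to\exists\bar w\,\psi(\bar u,\bar w)$ of Γ.

$$
\begin{array}{rl}
(1)& X(x)\to P(x);\quad Y(x)\to P(x);\quad P(x)\to x\le x;\quad R(\bar u)\to\bar u\le\bar u\\
(2)& u\le v\to u\le u\wedge v\le v;\quad u\le v\wedge v\le w\to u\le w\\
(3)& F(r,x,y)\to F(r,y,x)\wedge P(x);\\
& F(r,x,y)\wedge X(x)\to Y(y);\quad F(r,x,y)\wedge Y(x)\to X(y)\\
(4)& C(p,r)\wedge F(r,x,y)\wedge F(r,x',y)\to H(p,x,x')\\
(5)& H(p,x,x')\wedge R(\bar u)\to R^*(x,x',\bar u)\\
(6)& P(x)\wedge\bar u\le\bar u\to R^*(x,x,\bar u)\\
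(7)& G(x,y)\wedge G(x,y')\to y=y'\\
(8)& C(p,r)\wedge P(x)\wedge x\le p\to\exists y\ F(r,x,y)\\
(9)& H(p,x,x')\wedge\phi^*(x,x',\bar u,\bar v)\wedge\bar u\le p\to\exists\bar w\ \psi^*(x,x',\bar u,\bar w)\wedge\bar w\le\bar w\\
(10)& C(p,r)\wedge F(r,x,y)\to\exists q\ p\le q\wedge x\le q\wedge C(q,r)\\
(11)& u\le u\wedge v\le v\to\exists w\ u\le w\wedge v\le w\\
(12)& p\le p\to\exists q,r\ p\le q\wedge C(q,r)
\end{array}
$$

Call the elements of $P$ *points*, and read $F(r,x,y)$ as "$y$ is an $r$-partner of $x$". The atom $C(p,r)$ promises an $r$-partner to every point below $p$. If two points share a partner, then rules (4), (5) and (9) run a private copy of Γ for that pair. Should that copy reach its goal, the key (7) identifies the two points.

In a finite model, $\le$ has a greatest element, and below it the private copies must be complete models of Γ. The chase can avoid building them. It creates the greatest element last, and then gives all points fresh partners, so that no two points share one.

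**Proposition 6.1.** *For every Γ, the set $\Sigma_\Gamma$ has a polynomial strategy.*

The proof is in Appendix C.

### 6.2 The Reduction

Let $z$ be a variable that does not occur in $B$. Define the bag-set queries
$$Q_B()\ \text{:-}\ B,\ X(z)\qquad\text{and}\qquad Q'_B()\ \text{:-}\ B,\ Y(z).$$

**Proposition 6.2.** *The queries $Q_B$ and $Q'_B$ are $\Sigma_\Gamma$-equivalent if and only if $B$ forces the goal.*

*Proof.* On a database $D$ the two multiplicities are $b\,|X|$ and $b\,|Y|$, where $b$ is the number of homomorphisms $B\to D$.

**If.** Let $D$ be a model of $\Sigma_\Gamma$. We may assume that $b>0$ and that $D$ has a point. By (2) and (11), $\le$ is a finite directed preorder on the terms $u$ with $u\le u$. It therefore has a greatest element. By (12), some greatest element $q$ has an atom $C(q,r)$. By (1) and (8), every point has an $r$-partner.

Suppose that $F(r,x,y)$ and $F(r,x',y)$ hold. Then $H(q,x,x')$ holds by (4). Put
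$$E=\{R(\bar u): R^*(x,x',\bar u)\in D\text{ and }\bar u\le\bar u\text{ holds in }D\}.$$
All terms of $E$ are below $q$, so $E$ is a finite model of Γ by (9). By (1) and (5), $B$ maps into $E$. Hence $E$ contains $\mathit{Goal}$, which means that $G(x,x')\in D$. Rules (3) and (6) give $G(x,x)\in D$, so $x=x'$ by (7).

The partner relation of $r$ is symmetric by (3), so it is an involution of the points. Again by (3), it maps $X$ into $Y$ and $Y$ into $X$. Therefore $|X|=|Y|$.

**Only-If.** Let $E$ be a database that satisfies Γ, omits $\mathit{Goal}$, and receives a homomorphism from $B$. Define $D$ on $\mathrm{dom}(E)$ and three new constants $0,1,2$ as follows.

- The relations $\le$ and $C$ are full, and the unstarred predicates of Γ are as in $E$.
- $P=\{0,1,2\}$, $X=\{0\}$ and $Y=\{1,2\}$.
- $F(r,x,y)$ holds exactly when $\{x,y\}$ is $\{0,1\}$ or $\{0,2\}$.
- $H(p,x,x')$ holds exactly when $x=x'\in P$ or $\{x,x'\}=\{1,2\}$.
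- $R^*(x,x',\bar u)$ holds exactly when $x=x'\in P$, or when $\{x,x'\}=\{1,2\}$ and $R(\bar u)\in E$.

Rule (7) holds because $G$ is the diagonal of $P$. Rule (9) holds for $x=x'$ because the relations involved are full, and for $\{x,x'\}=\{1,2\}$ because $E$ satisfies Γ. The remaining rules are immediate from the definition. On $D$ the multiplicities are $b>0$ and $2b$. □

*Proof of Theorem 6.1.* Gurevich [14] proved that it is undecidable whether a finite set of equations between words implies a further equation in all finite semigroups. By naming subwords and identifying letters, we may assume that the premises have the form $ab=c$ and that the conclusion is $a_0=a_1$, where all symbols are letters.

Let Γ say that $\mathit{Eq}$ is symmetric and transitive, and let it also contain
$$
\begin{array}{l}
\mathit{El}(u)\to\mathit{Eq}(u,u),\qquad \mathit{El}(u)\wedge\mathit{El}(v)\to\exists w\ \mathit{El}(w)\wedge\mathit{Mul}(u,v,w),\\
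\mathit{Mul}(u,v,w)\wedge\mathit{Mul}(u',v',w')\wedge\mathit{Eq}(u,u')\wedge\mathit{Eq}(v,v')\to\mathit{Eq}(w,w'),\\
\mathit{Mul}(u,v,s)\wedge\mathit{Mul}(s,w,t)\wedge\mathit{Mul}(v,w,s')\wedge\mathit{Mul}(u,s',t')\to\mathit{Eq}(t,t'),\\
\mathit{Neq}(u,v)\wedge\mathit{Eq}(u,v)\to\mathit{Goal}.
\end{array}
$$
Treat the letters as variables. Let $B$ consist of $\mathit{El}(a)$ for each letter $a$, of $\mathit{Mul}(a,b,c)$ for each premise $ab=c$, and of $\mathit{Neq}(a_0,a_1)$.

A finite semigroup that refutes the implication gives a model of Γ that receives $B$ and omits $\mathit{Goal}$. Conversely, in any such finite model, $\mathit{El}/\mathit{Eq}$ is a finite semigroup that refutes the implication. So $B$ forces the goal exactly when the implication holds.

Take $\Sigma_0=\Sigma_\Gamma$. Part 2 follows from Proposition 6.2. Part 1 follows from Proposition 6.1: one chases the contained query, or the left-hand side of the given dependency, and then guesses a homomorphism or checks an equality. □

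### 6.3 Consequences for Reformulation and Verification

**Corollary 6.1.** *For constant-free CQ queries under $\Sigma_0$ and bag-set semantics, there is*

1. *no sound and complete proof system for equivalence whose proofs can be checked by an algorithm;*
2. *no computable bound on the size of a smallest counterexample database;*
3. *no algorithm that returns all constant-free equivalent CQ queries with the fewest atoms.*

*Proof.* The inequivalent pairs are recursively enumerable, so a proof system as in 1 would decide equivalence. So would a bound as in 2. For 3, two queries are equivalent exactly when their finite sets of smallest reformulations coincide up to renaming. □

## 7 Related Work

Chaudhuri and Vardi [4] characterized bag and bag-set equivalence without dependencies. The classification of solutions in the proof of Theorem 5.1 is a form of Lovász's counting argument [17]. Cohen [7] introduced queries with counted and uncounted variables. Chen and Mengel [5] characterized counting equivalence without constraints, and used the inclusion–exclusion step that appears in Corollary 5.2.

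Under dependencies, Deutsch [9] treated tgds with unique witnesses. Chirkova and Genesereth [6] posed the general problem. Their associated test query, which chases two copies of a witness, is the pattern for Proposition 4.1. Feier, Lutz and Przybyłko [13] decide counting equivalence under guarded full tgds.

Recently, Cohen [8] obtained NP-completeness and small counterexamples for key-anchorable queries under keys and acyclic foreign keys. These constraints are weakly acyclic, so Theorem 5.1 gives a test with no restriction on the blocks. Bag *containment* has recently been shown undecidable without any constraints [20, 21]. This does not imply Theorem 6.1, since equivalence without constraints is decidable.

Several of our tools have earlier sources. The closure is Isbell's dominion [15]. The rounds in Appendix A are a relative version of the core chase [10]. The use of retractions in Lemma A.2 recalls Trnková's argument that set functors preserve nonempty finite intersections [19]. Rule (6) is related to the "emergency brake" of [2], which satisfies triggers by making relations full. Finite semigroups were encoded by dependencies in, for example, [16]. The distinction between termination of some and of all chase sequences was emphasized in [18].

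## Appendix A: Proof of Theorem 4.1

Fix the model $M$, the closed set $A$, and an integer $N\ge2$. Write $[N]=\{1,\dots,N\}$.

### A.1 Cells and Stages

We build an instance $S_I$, called a *cell*, for each nonempty $I\subseteq[N]$. Every term $z$ receives a *support* $s(z)\subseteq[N]$.

The cell $S_{\{i\}}$ is a copy of $M$. It keeps the terms of $A$, which have empty support, and replaces the other terms by new variables of support $\{i\}$. For $|I|\ge2$, the *boundary* of $I$ is
$$\partial I=\bigcup_{\emptyset\ne J\subsetneq I}S_J.$$

A *stage of level $k$* is a family of cells $S_I$, for $1\le|I|\le k$, with the singleton cells just defined. For $2\le|I|\le k$ we require:

- **(S1)** $\partial I\subseteq S_I$, and the terms of $S_I$ outside $\partial I$ are variables of support $I$.
- **(S2)** Every homomorphism from $\partial I$ to a model extends to $S_I$.
- **(S3)** If $|I|<k$, then $S_I$ is a model.
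- **(S4)** If $|I|=k$, then every endomorphism of $S_I$ that fixes the terms of $\partial I$ is an automorphism.
- **(S5)** If $|I|=|J|=k$, then every homomorphism $\partial J\to\partial I$ extends to a homomorphism $S_J\to S_I$.

The cells with $|I|=k$ are the *top cells*, and the others are the *lower cells*. The stage is *complete* if its top cells are models too. Let $T$ be the union of all its cells. By (S1), the terms of $S_I$ are exactly the terms of $T$ whose support is contained in $I$.

**Lemma A.1 (Folding).** *Let $S_I$ be a cell and let $i\in I$. Let $\pi:[N]\to I$ fix $I$ and send every other index to $i$. There is a homomorphism $\rho_{I,i}:T\to S_I$ that is the identity on $S_I$ and satisfies $s(\rho_{I,i}(z))\subseteq\pi(s(z))$ for all $z$.*

*Proof.* We define $\rho$ on $S_J$ by induction on $|J|$, so that it maps $S_J$ into $S_{\pi(J)}$. If $J\subseteq I$, use the identity. If $J=\{j\}$ with $j\notin I$, use the isomorphism of copies $S_{\{j\}}\to S_{\{i\}}$.

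In the remaining case, $\rho$ already maps $\partial J$ into $S_{\pi(J)}$. If $|\pi(J)|<k$, then this cell is a model and (S2) applies. Otherwise $\pi$ maps $J$ bijectively onto $I$. Then $\rho$ maps $\partial J$ into $\partial I$, and (S5) applies. By (S1), the extensions to different cells do not conflict. □

**Lemma A.2 (Separation).** *Let $|I|=k\ge2$. Any two distinct terms $u,v$ of $\partial I$ are separated by a homomorphism from $\partial I$ to a model.*

*Proof.* If $s(u)\cup s(v)\ne I$, fold onto a lower cell that contains both terms. Otherwise neither support contains the other, since both are proper subsets of $I$.

Suppose that one support, say $s(u)$, has at least two elements. Choose $j\in s(u)\setminus s(v)$ and $i\in s(u)\setminus\{j\}$. The map $\rho_{s(u),i}$ goes into a model and fixes $u$. It sends $v$ to a term whose support omits $j$, and so to a term other than $u$.

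In the remaining case $I=\{i,j\}$, and $u\in S_{\{i\}}$ and $v\in S_{\{j\}}$ are copies of terms $u_0,v_0\notin A$ of $M$. If $u_0\ne v_0$, fold onto $S_{\{i\}}$. If $u_0=v_0$, then, because $A$ is closed, there are two homomorphisms from $M$ to a model that agree on $A$ and differ on $u_0$. Use one of them on each copy. □

**Lemma A.3 (Rigidity).** *Let $k\ge2$. Every endomorphism $h$ of $T$ that fixes the terms of the lower cells is an automorphism.*

*Proof.* Let $|I|=k$ and $s(z)=I$. For each $i\in I$, the restriction of $\rho_{I,i}\circ h$ to $S_I$ fixes $\partial I$. By (S4) it is an automorphism, so it permutes the terms of support $I$. Hence $h$ is injective on $S_I$, and $I\subseteq\pi(s(h(z)))$ for the map $\pi$ of Lemma A.1.

Given $j\in I$, choose $i\in I\setminus\{j\}$. Then $\pi^{-1}(j)=\{j\}$, so $j\in s(h(z))$. Supports have at most $k$ elements, so $s(h(z))=I$.

Thus $h$ preserves supports and is injective. An injective endomorphism of a finite instance is an automorphism. □

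### A.2 Rounds

A homomorphism $f:J\to K$ *settles* $J$ if it maps every trigger of $J$ to a satisfied trigger of $K$. Every homomorphism into a model settles its source.

Suppose that $J$ maps to a model. Form $J^+$ by adding a fresh copy of the right-hand side for every tgd trigger of $J$, and by identifying the two terms of every egd trigger of $J$. No two constants are identified. The induced map $\eta:J\to J^+$ settles $J$, and every homomorphism that settles $J$ factors through $\eta$.

A *round* transforms all top cells of a stage of level $k\ge2$, as follows. A top cell $S_I$ maps to $M$ by Lemma A.1. So $S_I^+$ is defined, and it maps to $M$ too. In particular, its constants lie in $A$.

By Lemma A.2 and (S2), any two distinct terms of $\partial I$ are separated by a homomorphism that factors through $\eta$. Thus $\eta$ is injective on these terms, and we rename variables so that it is the identity on them. We rename the other terms of $S_I^+$ apart and give them support $I$.

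Let $S'_I$ be a retract of $S_I^+$ that contains $\partial I$ and has as few atoms as possible. Let $\eta_I:S_I\to S'_I$ be $\eta$ followed by the retraction. Then:

> **(R)** The map $\eta_I$ settles $S_I$ and fixes $\partial I$. For every $f:S_I\to K$ that settles $S_I$, some homomorphism $S'_I\to K$ agrees with $f$ on $\partial I$.

For the second claim, factor $f$ through $S_I^+$ and restrict to $S'_I$.

Replacing each top cell $S_I$ by $S'_I$ gives a stage again. Conditions (S1) and (S3) are clear. For (S2), extend the given map to $S_I$ and apply (R). For (S5), extend the given map to $h:S_J\to S_I$, and apply (R) to $\eta_I\circ h$, which settles $S_J$.

For (S4), take an endomorphism of $S'_I$ that fixes $\partial I$. Some power of it is idempotent, and the image of that power is a retract containing $\partial I$. By minimality, this power is the identity. Hence the endomorphism is an automorphism.

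### A.3 Realizing the Rounds by One Chase Sequence

A round treats many triggers at once, including satisfied ones, so it is not itself a chase sequence. Say that $K$ *carries* $T$ if there are homomorphisms $\alpha:T\to K$ and $\beta:K\to T$ with $\beta\alpha=\mathrm{id}$.

**Lemma A.4 (Simulation).** *Let $T$ and $T'$ be the unions of a stage before and after a round. If $K$ carries $T$, then some nonfailing chase sequence leads from $K$ to an instance that carries $T'$. The sequence has at least one step if the stage was not complete.*

*Proof.* The maps $\eta_I$, together with the identity on the lower cells, form a homomorphism $\bar\eta:T\to T'$. List all triggers that lie within top cells of $T$.

We process the list while maintaining an instance $K'$, the map $c:K\to K'$ induced by the steps so far, and a map $\beta':K'\to T'$ with $\beta'c=\bar\eta\beta$. Initially $K'=K$ and $\beta'=\bar\eta\beta$.

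For the next trigger $\tau$, fire $c\alpha(\tau)$ if it is unsatisfied, and skip it otherwise. Its image under $\beta'$ is $\bar\eta(\tau)$, which is satisfied by (R). By (U), the step does not fail and $\beta'$ factors through it. This maintains the invariant.

At the end, $c\alpha$ settles every top cell. By (R), there is a homomorphism $\alpha':T'\to K'$ that agrees with $c\alpha$ on the lower cells. On those cells we have $\beta'\alpha'=\bar\eta\beta\alpha=\mathrm{id}$. So $\beta'\alpha'$ is an automorphism of $T'$, by Lemma A.3. The maps $\alpha'(\beta'\alpha')^{-1}$ and $\beta'$ show that $K'$ carries $T'$.

Finally, suppose that $\tau$ is unsatisfied in a top cell $S_I$. The map $\rho_{I,i}\beta\alpha$ is the identity on $S_I$, so $\alpha(\tau)$ is unsatisfied in $K$. Hence at least one step is made. □

Start with the stage of level 1. It is complete, and its union $T_1$ carries itself. A complete stage of level $k-1$ becomes a stage of level $k$, with the same union, when we set $S_I=\partial I$ for $|I|=k$. We then perform rounds until the stage is complete.

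By Lemma A.4, every such round properly extends one chase sequence that starts at $T_1$. This sequence has length at most $g(N|M|)$. So the process reaches a complete stage of level $N$.

The union $T=S_{[N]}$ of that stage is carried by the last instance of the sequence, and so has at most as many terms. Each step creates a bounded number of terms. Since $M$ and Σ are fixed,
$$|\mathrm{dom}(T)|\ \le\ N\,|\mathrm{dom}(M)|+O\big(g(N|M|)\big)\ =\ 2^{o(N)}.\tag{A.1}$$

### A.4 Counting Solutions

The *support* of a solution in $T$ is the union of the supports of its values. For $I\subseteq[N]$, let $\delta(I)$ be the number of solutions of $Q$ in $T$ with head $\bar d$ and support exactly $I$, minus the same number for $Q'$.

Let $I$ be nonempty. By Lemma A.1, $S_I$ is a retract of $T$. The solutions in $S_I$ are therefore exactly the solutions in $T$ whose support is contained in $I$. Since $S_I$ is a model and the queries are Σ-equivalent,
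$$\sum_{J\subseteq I}\delta(J)=0.$$
Induction on $|I|$ now gives $\delta(I)=(-1)^{|I|}\,\delta(\emptyset)$ for all $I$.

Because $S_{\{1\}}$ is a copy of $M$, the number $\delta(\emptyset)$ is the difference of the two numbers in Theorem 4.1. In particular, it does not depend on $N$.

Suppose that $\delta(\emptyset)\ne0$. Then every subset of $[N]$ is the support of some solution, so $Q$ and $Q'$ together have at least $2^N$ solutions in $T$. The queries are fixed, so the number of their solutions is polynomial in $|\mathrm{dom}(T)|$. By (A.1) it is $2^{o(N)}$, a contradiction for large $N$. □

## Appendix B: Proof of Theorem 5.2

The *expansion* of a rewriting $W$ is the block obtained by replacing each view atom by a fresh copy of the view's body. Its counted variables are the variables of $W$ and the copies of the counted variables of the views.

For an assignment $\gamma$ to the variables of $W$ and an atom $v$ of $W$, let $\mu_v(\gamma)$ be the multiplicity of $\gamma(v)$ in the answer to its view. Then $\gamma$ contributes $\prod_v\mu_v(\gamma)$ copies of its head, both to $W$ and to its expansion. We therefore identify the two.

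Let $W$ be Σ-equivalent to $Q$. By Theorem 5.1, some homomorphism $h$ witnesses $Q\preceq W$. Let $W'$ result from replacing each variable $z$ of $W$ by $h(z)$. The map $h$ induces a witness for $Q\preceq W'$, and the solutions of $W'$ inject into those of $W$. By Proposition 5.1, $W'$ is Σ-equivalent to $Q$.

The head of $W'$ is that of the universal plan. The distinct atoms of $W'$ form a set $Z$ of view atoms over $\mathrm{dom}(M)$, and there are finitely many such sets. It remains to bound the number $m_v$ of occurrences of each $v\in Z$.

Let $W_Z$ list every atom of $Z$ twice. Its expansion maps to $M$, so it has a universal plan $(M_Z,e_Z)$. There are two cases for $v$.

- Suppose that $e_Z$ identifies each counted variable of the first copy of $v$ with its counterpart in the second. Then, in every model, $\mu_v(\gamma)=1$ whenever all factors for $\gamma$ are positive. Otherwise we could use different solutions for the two copies, which would give a homomorphism that does not factor through $e_Z$. So all but one occurrence of $v$ can be deleted from $W'$.
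- Otherwise, $e_Z$ gives an assignment $\gamma$ in $M_Z$ for which all factors are positive and $\mu_v(\gamma)\ge2$. Hence $2^{m_v}$ is at most the number of solutions of $Q$ in $M_Z$.

For each $Z$ whose chase does not fail, this leaves finitely many candidates, and they can be computed. Test each by Theorem 5.1, and return those that are Σ-equivalent to $Q$. □

## Appendix C: Proof of Proposition 6.1

Let the input have $n$ terms. At the start, and after each step with one of (8)–(12), we *normalize* by applying (1)–(7) exhaustively. If the key fails, the sequence has terminated. We will use the following observation.

> **(D)** In a normalized instance, every trigger of (9) with $x=x'$ and $P(x)$ is satisfied.

Indeed, take $x$ for every variable of $\bar w$, and use (1), (2) and (6).

**Phase 1.** We apply (8), (9) and (10) as long as possible, with one restriction on (10). Each input atom $C(p_0,r)$ starts a *chain*, which grows to $p_0\le p_1\le\dots\le p_j$ with all $C(p_i,r)$ present. Rule (10) is fired only at the last member of a chain, with the $r$ of that chain, and the new term is appended.

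Every $C$-atom belongs to a chain. If (10) is satisfied at the last member of a chain, then by transitivity it is satisfied at all members. So (1)–(10) hold when the phase ends.

To bound the phase, call the input terms *old*. Call the terms created by (8), (9) and (10) *partners*, *witnesses* and *links*, respectively. When the key merges an old term with another term, the result is old. When it merges two partners, the result is a partner. Two invariants hold throughout the phase.

- **(a)** Only old terms and partners occur in $X$, $Y$ and $P$, in the last two positions of $F$ and $H$, and in the first two positions of starred predicates. Hence only such terms are merged. The second argument of $C$ is old. The first argument of $C$ and of $H$ is old or a link, and each link $v$ has exactly one atom $C(v,r)$.
- **(b)** Suppose that $u\le v$ and $u\ne v$. Then either both terms are old, or $v$ is a link. In the second case, let $C(v,r)$ be its atom. Then $u$ is old, or a link of the same chain, or a partner with an atom $F(r,u,\cdot)$.

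Invariant (a) follows by inspecting the right-hand sides of the rules. For (b), only rule (10) and transitivity create $\le$-atoms with distinct arguments. Rule (10) respects (b), by (a). In a transitive step through three distinct terms $u\le v\le w$, the middle term $v$ is old or a link. If $v$ is old, then so is $u$. If $v$ is a link, then $w$ is a link of the same chain. Finally, merges preserve (b).

We now count the steps.

- Rule (8) fires only with $r$ and $x$ old, since by (b) a partner below $p$ already has an $r$-partner. It fires at most once for each pair of input terms, so at most $n^2$ partners are created.
- In each of the at most $n^2$ chains, rule (10) fires at most once for each input term or partner $x$. After that, $x$ stays below the last member. So polynomially many links are created.
- By (a) and (b), no witness occurs among the terms $x,x',\bar u$ of a trigger of (9). The right-hand side depends only on these terms. So each rule (9) fires at most once for each tuple of input terms, partners and links.

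Thus Phase 1 creates polynomially many terms.

**Phase 2.** If there are no $\le$-atoms, the instance is a model. Otherwise list the terms $v_1,\dots,v_m$ with $v_i\le v_i$, and put $t=v_1$. For each $i$ in turn, replace $t$ by a common upper bound of $t$ and $v_i$, firing (11) if none exists. The final $t$ is a greatest element, so (11) holds.

This phase adds only two kinds of atoms. The first are $\le$-atoms whose right argument is a new term. The second are starred atoms, other than $G$-atoms, whose first two arguments are the same point. No new trigger of (7), (8) or (10) arises, and the new triggers of (9) are satisfied by (D). So (1)–(11) hold.

**Phase 3.** If (12) is satisfied at $t$, then it is satisfied everywhere, and we have a model. Otherwise fire it, obtaining new terms $q_0$ and $r$ with $t\le q_0$ and $C(q_0,r)$.

Let $x_1,\dots,x_\ell$ be the current points. For each $i$, fire (8) to create $F(r,x_i,y_i)$. This trigger is unsatisfied, since $x_i$ has no $r$-partner yet. Then, for $i=1,\dots,\ell$, fire (10) on $C(q_{i-1},r)$ and $F(r,y_i,x_i)$, creating $q_i$. This trigger is unsatisfied too, since $y_i$ has no upper bound other than itself and occurs in no $C$-atom.

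We check that the normalized result is a model. The $r$-partners form the matching $x_i\leftrightarrow y_i$, so each new $H$-atom has the form $H(q_i,z,z)$ for a point $z$. The only new $G$-atoms are the atoms $G(y_i,y_i)$, so no terms are merged.

No term that existed before Phase 3 has gained a $\le$-predecessor or become a point. All new $C$- and $F$-atoms involve $r$. Hence the new triggers of (8) and (10) all involve $r$. Those of (8) are satisfied because every point has an $r$-partner. The term $q_\ell$ is a greatest element and $C(q_\ell,r)$ holds, so the new triggers of (10) and all triggers of (11) and (12) are satisfied. Every new trigger of (9) has $x=x'$ and $P(x)$, and is satisfied by (D).

The three phases create polynomially many terms. There are therefore polynomially many merges, and polynomially many atoms are added between consecutive merges. Since $\Sigma_\Gamma$ is fixed, each step can be found in polynomial time. □
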